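\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.25cm]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\hx}{\boldsymbol{\xi}}
\newcommand{\hz}{\mathbf{z}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lrv}{lrv}
\DeclareMathOperator{\tr}{tr}

\title{Beyond the Gaussian Bound: Adaptive Fully Modified Estimation of Cointegrating Polynomial Regressions}
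\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We construct an adaptive fully modified estimator for systems of cointegrating polynomial regressions with endogenous regressors. The errors and the regressor increments may follow an unknown nonlinear process, need only two moments, and need not have a density. The estimator is asymptotically mixed normal. Its conditional covariance matrix never exceeds that of FM-SUR, which never exceeds that of FM-GLS. With autoregressive errors, the improvement on FM-SUR is strict unless the endogeneity-corrected innovation is Gaussian and independent of the innovation to the stochastic trends. The gain can be arbitrarily large. Under a smoothness condition, the slope estimator attains the local minimax bound of the model in which the error law is known. With autoregressive errors we also derive and attain the semiparametric bound for the complete parameter vector. Wald tests of arbitrary linear restrictions are asymptotically valid even if the limiting distribution is degenerate.

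\bigskip\noindent\textbf{JEL Classification}: C12, C13, C14, C32

\bigskip\noindent\textbf{Keywords}: Adaptive Estimation, Cointegrating Polynomial Regression, Endogeneity, Fully Modified Estimation, Local Asymptotic Mixed Normality
\end{abstract}

\section{Introduction}
Economic theory often suggests long-run relations that are not linear. The best known case is the inverted U between income and pollution studied by \citet{gk}. A convenient model for such relations is the cointegrating polynomial regression of \citet{wh}, in which a variable is regressed on time trends and on powers of an integrated regressor. Its seemingly unrelated version handles several equations at once. We ask how precisely the parameters of such a system can be estimated.

Three lines of research bear on this question. The first extends the fully modified (FM) method of \citet{ph}. \citet{wgh} propose the FM-SOLS and FM-SUR estimators. \citet[Theorem 3]{lr} add the FM-GLS estimator and derive its mixed normal limit; see also \citet{lr26}. They assume separate infinite order autoregressions for the errors and the regressor increments, with i.i.d.\ innovations that have more than four moments. Further system estimators are given by \citet{w23} and \citet{vw}. All these methods use second moments only, and their benchmark is the efficiency theory of \citet{p91} and \citet{s91}. The second line exploits non-normality through a fixed nonlinear function of the residuals, as in \citet{p95} and \citet{lli}. The third estimates the innovation density. \citet{j95} and \citet{h98} obtain adaptive estimators of linear cointegrating relations with parametric short-run dynamics and a smooth innovation density. \citet{z23} treats rank tests in a related setting.

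We make three contributions. First, we propose an adaptive fully modified (AFM) estimator and derive its limiting distribution under weaker conditions on the data than those of \citet{lr}. The conditional long-run covariance matrix $\Omega_{u.v}$ that governs the FM-SUR slopes is replaced by a matrix $V\preceq\Omega_{u.v}$. This matrix reflects non-normality, nonlinear serial dependence and nonlinear endogeneity, none of which has to be modelled. Second, we determine exactly when FM-SUR and FM-GLS match the new estimator in the autoregressive model. Third, we show that the new limit cannot be improved when the transition density is smooth. The slope estimator is then as precise as if the joint law of the errors and the regressor increments were known. For autoregressive errors, the whole parameter vector attains its semiparametric bound. We are not aware of an earlier adaptive estimator for endogenous integrated regressors with unspecified nonlinear error dynamics, even when the relation is linear.

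Several ingredients are borrowed. Estimating a score from a growing set of moment functions goes back to \citet{b76} and \citet{n88}, and \citet{r05} applies it to trending series. Trigonometric moments of blocks of observations appear in \citet{f90}, and ridge regularization of many moments in \citet{cf}. \citet{s75} allows infinite Fisher information in the i.i.d.\ location model, and \citet{b82} shows that regression slopes can be estimated adaptively without symmetry. Lagged instruments were used by \citet{h89} to remove nuisance terms from unit root asymptotics. The main work here is to show that an estimated score of increasing complexity has no second order bias and is asymptotically independent of the stochastic trends, even when its variance diverges.

Section \ref{sec:model} sets out the model and the moment functions. Section \ref{sec:theory} contains the results, Section \ref{sec:ill} evaluates the gain in examples, and Section \ref{sec:concl} concludes. Proofs are in the Appendix.

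Our notation is as follows. The Euclidean or Hilbert--Schmidt norm is $\|\cdot\|$, and $\|Y\|_2=(\E\|Y\|^2)^{1/2}$. The norm $\|\cdot\|_{L^2}$ refers to Lebesgue measure. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\Rightarrow$ for weak convergence. Integrals of Brownian functionals run over $[0,1]$. The constant $C$ may change from line to line, and $\iota=[I_n,0]'$ is $2n\times n$.

\section{The Model}\label{sec:model}
We consider the system of \citet{wgh} and \citet{lr}, with the intercepts written separately:
\begin{equation}\label{eq:model}
y_t=c+X_t'\theta+u_t,\qquad x_t=x_{t-1}+v_t,\qquad t=1,\dots,T.
\end{equation}
The vectors $y_t,x_t,u_t,v_t$ have dimension $n$, and $x_0=0$. The regressor matrix is $X_t=\diag[X_{1t},\dots,X_{nt}]$ with $X_{it}=[t,\dots,t^{d_i},x_{it},\dots,x_{it}^{s_i}]'$, where $d_i\ge0$ and $s_i\ge1$ are known. We put $X_t=0$ for $t\le0$. The parameter is $\beta=[c',\theta']'$, and we call $\theta$ the slopes.

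The process $\xi_t=[u_t',v_t']'$ is an unknown measurable function $g(\zeta_t,\zeta_{t-1},\dots)$ of i.i.d.\ shocks. For any square integrable process $Y_t$ of this form, let $\delta_j(Y)=\|Y_j-Y_j^\circ\|_2$, where $Y_j^\circ$ is obtained from $Y_j$ by replacing $\zeta_0$ with an independent copy \citep{wu}.

\begin{example}[Autoregressive errors]\label{ex:var}
Let $\cA(L)\xi_t=\zeta_t$ with $\cA(L)=I_{2n}-\sum_{j\ge1}A_jL^j$, $\sum_jj\|A_j\|<\infty$ and $\det\cA(z)\ne0$ for $|z|\le1$. Let $\zeta_t=[\eta_t',\epsilon_t']'$ have mean zero and a finite nonsingular covariance matrix. By Wiener's lemma, $\cA(L)^{-1}=\sum_jC_jL^j$ with $\sum_jj\|C_j\|<\infty$, so $\sum_jj\delta_j(\xi)<\infty$. Assumption 1 of \citet{lr} is the special case in which every $A_j$ is block diagonal and $\zeta_t$ has more than four moments.
\end{example}

Write $\hx_t=(\xi_t,\xi_{t-1},\dots)$. Let $\cD$ be the set of real functions $\phi(z_0,z_1,\dots)$, $z_j\in\R^{2n}$, that depend on finitely many arguments and have a bounded continuous gradient. The row vector
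\[
\partial\phi=\sum_{j\ge0}\frac{\partial\phi}{\partial z_j'}\,\iota
\]
measures the response of $\phi(\hx_t)$ to a common shift in $u_t,u_{t-1},\dots$. This is the relevant derivative because the regressors vary slowly, so that an error in $\theta$ shifts neighbouring residuals by almost the same amount.

We approximate $\cD$ by trigonometric functions. Let $\omega^{(1)},\omega^{(2)},\dots$ enumerate the sequences $\omega=(\omega_0,\omega_1,\dots)$ in $\mathbb{Q}^{2n}$ with finitely many nonzero terms. Put $|\omega|=1+\sum_j(1+j)\|\omega_j\|$ and $\alpha_k=k^{-2}|\omega^{(k)}|^{-2}$. Let $\Phi$ be the $\ell^2$-valued function whose coordinates $2k-1$ and $2k$ are
\[
\alpha_k\cos\Big(\sum_j\omega_j^{(k)\prime}z_j\Big)\qquad\text{and}\qquad\alpha_k\sin\Big(\sum_j\omega_j^{(k)\prime}z_j\Big).
\]
The estimator uses the first $2K$ coordinates. A subscript $K$ denotes this truncation, and truncated arrays are padded with zeros when convenient.

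\section{Asymptotic Theory}\label{sec:theory}
We proceed in four steps: (1) we find the best weights for the moment functions, (2) we estimate them, (3) we derive the limit of the resulting estimator, and (4) we prove matching lower bounds.

\begin{assumption}[Error Process]\label{as:err}
$\E\xi_t=0$, $\E\|\xi_t\|^2<\infty$ and $\sum_jj\delta_j(\xi)<\infty$. The long-run covariance matrix $\Omega=\left[\begin{smallmatrix}\Omega_{uu}&\Omega_{uv}\\\Omega_{vu}&\Omega_{vv}\end{smallmatrix}\right]$ of $\xi_t$ is positive definite.
\end{assumption}

Under Assumption \ref{as:err}, $T^{-1/2}\sum_{t\le rT}\xi_t\Rightarrow[B_u(r)',B_v(r)']'$, a Brownian motion with covariance matrix $\Omega$. We use the following objects.
\begin{enumerate}[(a)]
\item $u_t^+=u_t-\Omega_{uv}\Omega_{vv}^{-1}v_t$, $B_{u.v}=B_u-\Omega_{uv}\Omega_{vv}^{-1}B_v$ and $\Omega_{u.v}=\Omega_{uu}-\Omega_{uv}\Omega_{vv}^{-1}\Omega_{vu}$.
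\item $G_T$ is diagonal, with entry $T^{-k-1/2}$ for the regressor $t^k$ and $T^{-(k+1)/2}$ for $x_{it}^k$. Also $H_T=\diag[T^{-1/2}I_n,G_T]$.
\item $J_t=\sqrt TG_TX_t$ has sample mean $\bar J_T$. Its limit $J(r)$ is obtained from $X_t$ by replacing $t$ with $r$ and $x_t$ with $B_v(r)$. We put $\bar J=\int J$, $\wt J=J-\bar J$, $J_+=[I_n,J']'$ and $\bar J_+=\int J_+$.
\item $\Psi(A)=(\int\wt JA^{-1}\wt J')^{-1}$ for $A\succ0$. This map is increasing, and we extend it to $A\succeq0$ by $\Psi(A)=\lim_{\varepsilon\downarrow0}\Psi(A+\varepsilon I_n)$. Finally,
\begin{equation}\label{eq:ups}
\Upsilon(A)=\mathsf L\begin{bmatrix}\Omega_{u.v}&0\\0&\Psi(A)\end{bmatrix}\mathsf L',\qquad \mathsf L=\begin{bmatrix}I_n&-\bar J'\\0&I\end{bmatrix}.
\end{equation}
\end{enumerate}
For $A\succ0$, inversion gives
\begin{equation}\label{eq:upsinv}
\Upsilon(A)^{-1}=\int J_+A^{-1}J_+'-\bar J_+\big(A^{-1}-\Omega_{u.v}^{-1}\big)\bar J_+'.
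\end{equation}
Throughout, $\cN$ is a standard normal vector independent of $B_v$. In this notation, Theorem 3 of \citet{lr} gives the limit $\Upsilon(\Omega_{u.v})^{1/2}\cN$ for FM-SUR and $\Upsilon_{GLS}^{1/2}\cN$ for FM-GLS, where
\[
\Upsilon_{GLS}=\Big(\int J_+\Omega_{uu}^{-1}J_+'\Big)^{-1}\Big(\int J_+\Omega_{uu}^{-1}\Omega_{u.v}\Omega_{uu}^{-1}J_+'\Big)\Big(\int J_+\Omega_{uu}^{-1}J_+'\Big)^{-1}.
\]

\subsection{Infeasible Weights}
Let $\lrv(\phi)$ be the long-run variance of $\phi(\hx_t)$. Define the symmetric $n\times n$ matrix $V$ by
\begin{equation}\label{eq:V}
a'Va=\inf\big\{\lrv(\phi):\ \phi\in\cD,\ \E\,\partial\phi(\hx_t)=a'\big\},\qquad a\in\R^n.
\end{equation}
The right side is a quadratic form in $a$, since it minimizes a positive semidefinite form over the fibres of a surjective linear map. The choice $\phi=a'u_t^+$ shows that $0\preceq V\preceq\Omega_{u.v}$. The matrix $V$ may be singular.

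Let $\Sigma$ be the long-run covariance operator of $\Phi_t=\Phi(\hx_t)$, and let $D=\E\,\partial\Phi(\hx_t)$. For $K=K_T$ and a ridge parameter $\lambda=\lambda_T>0$, put
\[
W_T=(\Sigma_K+\lambda I)^{-1}D_K,\qquad\Lambda_T=D_K'W_T,\qquad V_T=\Lambda_T^{-1}.
\]

\begin{theorem}[Infeasible Weights]\label{th:inf}
If Assumption \ref{as:err} holds, $K\to\infty$ and $\lambda\to0$, then for large $T$ we have $\Lambda_T\succ0$ and
\[
V\preceq V_TW_T'\Sigma W_TV_T\preceq V_T.
\]
Moreover, $V_T\to V$.
\end{theorem}

\subsection{Consistent Estimation of the Weights}
Let $(\wt c,\wt\theta)$ be the OLS estimator, with residuals $\wh u_t$. Put $\wh\xi_t=[\wh u_t',v_t']'$ for $t\ge1$ and $\wh\xi_t=0$ for $t\le0$. Let $\wh\Phi_t$ and $\partial\wh\Phi_t$ be $\Phi$ and $\partial\Phi$ evaluated at $(\wh\xi_t,\wh\xi_{t-1},\dots)$, with sample means $\bar\Phi$ and $\wh D$. For an integer bandwidth $q=q_T$, the Bartlett estimator is
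\[
\sB(Y)=\frac1T\sum_{s,t=1}^T\Big(1-\frac{|s-t|}q\Big)_+Y_sY_t'.
\]
We define $\wh\Omega=\sB(\wh\xi)$, $\wh\Sigma=\sB(\wh\Phi-\bar\Phi)$, and
\[
\wh W=(\wh\Sigma_K+\lambda I)^{-1}\wh D_K,\qquad\wh\Lambda=\wh D_K'\wh W.
\]

\begin{assumption}[Tuning Parameters]\label{as:tune}
$K\to\infty$, $\lambda\to0$, and $\varrho_T:=1/q+q^3/T=o(\lambda^2)$.
\end{assumption}

Assumption \ref{as:tune} does not involve the error law. One admissible choice is $q=\lfloor T^{1/4}\rfloor$ and $\lambda=T^{-1/10}$, with any $K\to\infty$.

\begin{theorem}[Feasible Weights]\label{th:feas}
Under Assumptions \ref{as:err} and \ref{as:tune}, $\wh\Omega\to_p\Omega$, $\|\wh D-D\|=O_p(T^{-1/2})$ and $\|\wh\Sigma-\Sigma\|=O_p(\varrho_T)$. Consequently,
\[
\|\wh W-W_T\|+\|\wh\Lambda-\Lambda_T\|=O_p(\varrho_T/\lambda^2)=o_p(1).
\]
\end{theorem}

\subsection{Fully Modified Inference}
With bars denoting sample means, the AFM estimator $\wh\beta=[\wh c\,',\wh\theta']'$ is
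\begin{equation}\label{eq:est}
\begin{aligned}
\wh\theta&=\wt\theta+\Big[\sum_{t=1}^T(X_t-\bar X)\wh\Lambda(X_t-\bar X)'\Big]^{-1}\sum_{t=1}^TX_{t-q}\wh W'(\wh\Phi_t-\bar\Phi),\\
\wh c&=\bar y-\bar X'\wh\theta-\wh\Omega_{uv}\wh\Omega_{vv}^{-1}\bar v.
\end{aligned}
\end{equation}
The inverses exist with probability tending to one. Both FM corrections are built into \eqref{eq:est}. Lagging the regressors by $q$ periods removes the second order bias. Minimizing the long-run variance over functions of both $u$ and $v$ makes the estimated score asymptotically independent of $B_v$. Our main result is the following.

\begin{theorem}[Limiting Distribution of the AFM Estimator]\label{th:main}
Let Assumptions \ref{as:err} and \ref{as:tune} hold.
\begin{enumerate}[(a)]
\item $H_T^{-1}(\wh\beta-\beta)\Rightarrow\Upsilon(V)^{1/2}\cN$. In particular, $G_T^{-1}(\wh\theta-\theta)\Rightarrow\Psi(V)^{1/2}\cN$.
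\item Almost surely,
\[
\Upsilon(V)\preceq\Upsilon(\Omega_{u.v})\preceq\Upsilon_{GLS}.
\]
The first relation is an equality if and only if $V=\Omega_{u.v}$. The second is an equality if and only if $\Omega_{uu}^{-1}\Omega_{u.v}$ is diagonal.
\item In Example \ref{ex:var}, put $e_t=[I_n,-\Omega_{uv}\Omega_{vv}^{-1}]\cA(1)^{-1}\zeta_t$ and $\nu_t=[0,I_n]\cA(1)^{-1}\zeta_t$. Then $V=\Omega_{u.v}$ if and only if $e_t$ is Gaussian and independent of $\nu_t$.
\end{enumerate}
\end{theorem}

In the model of \citet{lr}, the condition in (c) says that $\eta_t$ is a linear function of $\epsilon_t$ plus independent Gaussian noise. For every other innovation law, AFM improves on both FM-SUR and FM-GLS. If $V=0$, the slopes converge faster than the usual rates.

For inference, put $\wh\Psi=[T^{-1}\sum_t(J_t-\bar J_T)\wh\Lambda(J_t-\bar J_T)']^{-1}$. Let $\wh\Upsilon$ be \eqref{eq:ups} with $(\Omega_{u.v},\Psi(A),\bar J)$ replaced by $(\wh\Omega_{u.v},\wh\Psi,\bar J_T)$. The restrictions below may combine coefficients with different convergence rates.

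\begin{theorem}[Wald Test]\label{th:wald}
Let Assumptions \ref{as:err} and \ref{as:tune} hold, and suppose $R\beta=r_0$, where $R$ has full row rank $k$. Define
\[
\mathcal W=(R\wh\beta-r_0)'\big[RH_T\wh\Upsilon H_TR'\big]^{-1}(R\wh\beta-r_0).
\]
Then $\limsup_T\mathbb P(\mathcal W>x)\le\mathbb P(\chi_k^2>x)$ for all $x>0$. If $V\succ0$, then $\mathcal W\Rightarrow\chi_k^2$.
\end{theorem}

\subsection{Efficiency Bounds}
Lower bounds require a likelihood. The next assumption is used for this purpose only.

\begin{assumption}[Smooth Transition Density]\label{as:dens}
Given $\zeta_{t-1},\zeta_{t-2},\dots$, the vector $\xi_t$ has a Lebesgue density $f(\cdot\,|\,\hx_{t-1})$. There are summable $\tau_j\ge0$ such that the following hold for all $a\in\R^n$ and all histories $\hz=(z_1,z_2,\dots)$ and $\hz^*$ with $\sum_j\tau_j(\|z_j\|+\|z_j^*\|)<\infty$.
\begin{enumerate}[(a)]
\item $\|f^{1/2}(\cdot-\iota a\,|\,\hz)-f^{1/2}(\cdot\,|\,\hz^*)\|_{L^2}\le\tau_0\|a\|+\sum_{j\ge1}\tau_j\|z_j-z_j^*\|$.
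\item Let $f_a(z\,|\,\hz)=f(z-\iota a\,|\,z_1-\iota a,z_2-\iota a,\dots)$. There is a measurable $\psi$ such that, for each $\hz$, as $a\to0$,
\[
\big\|f_a^{1/2}(\cdot\,|\,\hz)-\big(1+\tfrac12a'\psi(\cdot,\hz)\big)f^{1/2}(\cdot\,|\,\hz)\big\|_{L^2}=o(\|a\|).
\]
\end{enumerate}
\end{assumption}

Write $\psi_t=\psi(\xi_t,\hx_{t-1})$ and $\cI=\E\psi_t\psi_t'$. Example \ref{ex:var} satisfies Assumption \ref{as:dens} if $\zeta_t$ has a density $f_\zeta$ with finite Fisher information, meaning that $f_\zeta^{1/2}$ has a square integrable weak gradient. Then $\tau_j=C\|A_j\|$ for $j\ge1$, and $\psi_t=-\iota'\cA(1)'\nabla\log f_\zeta(\zeta_t)$.

A loss $\ell$ is a bounded, continuous, nonnegative function with convex symmetric sublevel sets. Let $\E_h$ denote expectation at $\beta_h=[c_h',\theta_h']'=\beta+H_Th$. To let $f_\zeta$ vary, we use perturbations like those in \citet{z23}. Let $\mathcal B$ be the set of bounded vector functions $b$ with bounded continuous derivative such that $\E b(\zeta_t)=0$, $\E b(\zeta_t)\zeta_t'=0$ and $\E b(\zeta_t)b(\zeta_t)'=I$. Then $\E_{h,\gamma}$ refers to the parameter $\beta_h$ and the stationary autoregression with innovation density $(1+T^{-1/2}\gamma'b)f_\zeta$.

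\begin{theorem}[Efficiency]\label{th:eff}
Let Assumptions \ref{as:err} and \ref{as:dens} hold.
\begin{enumerate}[(a)]
\item $\cI\succ0$ and $V=\cI^{-1}$.
\item Every sequence of estimators $\check\theta$, including those that use the law of $\{\xi_t\}$, satisfies
\[
\lim_{c_0\to\infty}\liminf_{T\to\infty}\sup_{\|h\|\le c_0}\E_h\,\ell\big(G_T^{-1}(\check\theta-\theta_h)\big)\ge\E\,\ell\big(\Psi(V)^{1/2}\cN\big).
\]
\item In Example \ref{ex:var} with finite Fisher information, every sequence of estimators $\check\beta$ satisfies
\[
\sup_{b\in\mathcal B}\lim_{c_0\to\infty}\liminf_{T\to\infty}\sup_{\|h\|+\|\gamma\|\le c_0}\E_{h,\gamma}\,\ell\big(H_T^{-1}(\check\beta-\beta_h)\big)\ge\E\,\ell\big(\Upsilon(V)^{1/2}\cN\big).
\]
\end{enumerate}
Under Assumption \ref{as:tune}, the AFM estimator attains equality in (b) and (c).
\end{theorem}

With $A=V$, the first term in \eqref{eq:upsinv} is the information for $\beta$ when the error law is known. The second term is the loss from not knowing it. This loss affects only the intercept block of the covariance matrix.

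\section{Illustrations}\label{sec:ill}
Let $n=1$. FM-SUR and FM-GLS then have the same limit, and AFM multiplies their conditional slope covariance matrix by $V/\Omega_{u.v}$. In all four settings, $v_t$ is i.i.d.\ standard normal and independent of the i.i.d.\ sequence $\eta_t$.

\medskip\noindent\textbf{Setting A (Nonlinear Endogeneity)}: Let $u_t=\rho\,g(v_t)+(1-\rho^2)^{1/2}\eta_t$. Here $\eta_t$ is standard normal and $g$ is an even function for which $g(v_t)$ is standard normal. Each of $u_t$ and $v_t$ is Gaussian white noise, and the two are uncorrelated at all lags, so $\Omega_{u.v}=1$. Taking $\phi=u_t-\rho g_k(v_t)$ with smooth $g_k\to g$ in mean square gives $V\le1-\rho^2$. The gain is unbounded as $\rho\to1$, although neither the law of $\{u_t\}$ nor the second moments of the system reveal it.

\medskip\noindent\textbf{Setting B (Heavy Tails)}: Let $u_t$ be a stable autoregression driven by $\eta_t$. By Theorem \ref{th:eff}(a), $\Omega_{u.v}/V$ is the variance of $\eta_t$ times its Fisher information. Thus $V/\Omega_{u.v}$ equals $4/5$ for $t_5$ innovations and $1/2$ for Laplace or $t_3$ innovations.

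\medskip\noindent\textbf{Setting C (ARCH Errors)}: Let $u_t=\sigma_t\eta_t$ with standard normal $\eta_t$, $\sigma_t^2=1+\alpha u_{t-1}^2$ and $0<\alpha<1$. Then $\delta_j(\xi)\le C\alpha^{j/2}$. Assumption \ref{as:dens} holds because $\sigma_t\ge1$ and $\log\sigma_t$ is a smooth Lipschitz function of $u_{t-1}$. We find
\[
V^{-1}=\E\sigma_t^{-2}+2\alpha^2\E(u_{t-1}^2\sigma_t^{-4})>(\E\sigma_t^2)^{-1}=\Omega_{u.v}^{-1}.
\]

\medskip\noindent\textbf{Setting D (Bounded Errors)}: Let $u_t=\eta_t$ be uniform on $[-1,1]$. For $\phi_k=\tanh(k(u_t-1))$ we have $\E\partial\phi_k\to1/2$ and $\lrv(\phi_k)\to0$. Hence $V=0$ and $G_T^{-1}(\wh\theta-\theta)\to_p0$.

\section{Conclusion}\label{sec:concl}
We have shown that a single estimator matches or improves on FM-SUR and FM-GLS over a large class of error processes, and that its slopes are efficient whenever the transition density is smooth. Three questions remain open. Efficiency of the intercepts is proved only for autoregressive errors. When $V=0$ we show that the usual rates are exceeded, but we do not determine the optimal ones. Finally, our results are asymptotic and do not quantify how fast $V_T$ approaches $V$. A finite sample study with a data-driven choice of frequencies and ridge parameter would be useful.

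\appendix
\section{Proofs of Main Theorems}
Assumption \ref{as:err} is maintained throughout, and so is Assumption \ref{as:tune} wherever $q$ appears.

Call $Y_t$ \emph{causal} if it is a square integrable, time invariant function of $(\zeta_t,\zeta_{t-1},\dots)$ with values in a separable Hilbert space. Let $\E_t$ be expectation given these shocks, $\cP_t=\E_t-\E_{t-1}$ and $\Theta(Y)=\sum_{j\ge0}\delta_j(Y)$. We have $Y_t-\E Y_t=\sum_{k\ge0}\cP_{t-k}Y_t$, and Jensen's inequality gives $\|\cP_{t-k}Y_t\|_2\le\delta_k(Y)$ \citep{wu}. For fixed $k$ these terms are martingale differences. Hence
\begin{equation}\label{eq:sum}
\Big\|\sum_{t=1}^N(Y_t-\E Y_t)\Big\|_2\le\sqrt N\,\Theta(Y).
\end{equation}
Lagging a process leaves $\Theta$ unchanged, and for bounded processes
\begin{equation}\label{eq:prod}
\Theta(YZ')\le\|Y\|_\infty\Theta(Z)+\|Z\|_\infty\Theta(Y).
\end{equation}

If $\Theta(Y)<\infty$, then $m_t(Y)=\sum_{k\ge0}\cP_tY_{t+k}$ is a martingale difference with $\|m_t(Y)\|_2\le\Theta(Y)$. The long-run covariance of $Y$ and $Z$ equals $\E[m_t(Y)m_t(Z)']$. If also $\sum_jj\delta_j(Y)<\infty$, then $Y_t-\E Y_t=m_t(Y)+\wt Y_{t-1}-\wt Y_t$, where $\wt Y_t=\sum_{k\ge1}\E_t(Y_{t+k}-\E Y_t)$ is square integrable. The partial sums of $Y_t-\E Y_t$ and $m_t(Y)$ then differ by $o_p(\sqrt T)$ uniformly. This gives the invariance principle for $\xi_t$.

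Let $\pi_t$ list the distinct monomials $(t/T)^k$ and $(x_{it}/\sqrt T)^k$ that occur in $J_t$. Then $J_t=F'(\pi_t\otimes I_n)$ for a selection matrix $F$ of full column rank. Let $\bar\pi_T$ and $Q_T$ be the sample mean and covariance matrix of $\pi_t$. Let $\wt\pi(r)$ be the demeaned limit process and $Q=\int\wt\pi\wt\pi'$. Then $\Psi(A)^{-1}=F'(Q\otimes A^{-1})F$.

The functions $r^k$ ($k\ge0$) and $B_{v_i}^k$ ($k\ge1$) are almost surely linearly independent, so $Q\succ0$. Indeed, suppose $P_0(r)+\sum_iP_i(B_{v_i}(r))\equiv0$ for polynomials $P_i$. The quadratic variation of this sum vanishes. Outside a single null set it is given, for all coefficients, by $\int\dot P'\Omega_{vv}\dot P\,dr$, where $\dot P$ lists the derivatives $\dot P_i(B_{v_i}(r))$. So $P_1,\dots,P_n$ are constant, and then so is $P_0$.

Let $\mathcal L$ be the class of functions with $\|\phi(\hz)-\phi(\hz^*)\|\le\sum_j\kappa_j\|z_j-z_j^*\|$ for some summable coefficients $\kappa_j$. We identify $\phi$ with the process $\phi(\hx_t)$, so that
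\begin{equation}\label{eq:lip}
\delta_k(\phi)\le\sum_{j\le k}\kappa_j\delta_{k-j}(\xi).
\end{equation}
The functions $\Phi$, $\partial\Phi$ and $\partial\partial\Phi$ are bounded. The first two belong to $\mathcal L$ with $\kappa_j=\sum_k\alpha_k|\omega^{(k)}|\,\|\omega_j^{(k)}\|$, and $\sum_j(1+j)\kappa_j<\infty$. Therefore $\sum_jj[\delta_j(\Phi)+\delta_j(\partial\Phi)]<\infty$.

\begin{lemma}[Approximation]\label{lem:app}\leavevmode
\begin{enumerate}[(a)]
\item If $\phi^N,\phi\in\mathcal L$ have common coefficients and $\|\phi^N-\phi\|_2\to0$, then $\Theta(\phi^N-\phi)\to0$.
\item For real $\phi\in\mathcal L$ there are $\phi^N\in\cD$ with $\|m_t(\phi^N)-m_t(\phi)\|_2\to0$.
\item For $\phi\in\cD$ there are finitely supported $w_N\in\ell^2$ with $\|w_N'm_t(\Phi)-m_t(\phi)\|_2\to0$ and $w_N'D\to\E\partial\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(a)} We have $\delta_k(\phi^N-\phi)\le2\|\phi^N-\phi\|_2$, and \eqref{eq:lip} provides a summable majorant.

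\textbf{(b)} Set the arguments beyond lag $N$ to zero, and mollify with uniform error at most $1/N$. Neither step increases the coefficients, so (a) applies.

\textbf{(c)} Regard $\phi$ as a function on $\R^m$. Let $\chi$ be smooth, equal to one on $[-1,1]^m$ and supported in $[-2,2]^m$. Since $\phi$ grows at most linearly, the gradient of $\phi\,\chi(\cdot/N)$ is bounded uniformly in $N$. Extend this function with period $2\pi N$ in each coordinate. By Fej\'er's theorem, a trigonometric polynomial with frequencies in $N^{-1}\mathbb Z^m$ approximates it and its gradient uniformly within $1/N$. This polynomial has the form $w_N'\Phi$. The polynomials and their gradients converge pointwise to $\phi$ and $\nabla\phi$, and the gradients are uniformly bounded. Dominated convergence and (a) finish the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:inf}}]
Lemma \ref{lem:app}(c), applied to the coordinates of $u_t$, shows that $D_{K_0}$ has rank $n$ for some $K_0$. For $K\ge K_0$ we thus have $\Lambda_T\succ0$ and
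\[
a'V_Ta=\min\{w'(\Sigma_K+\lambda I)w:\ w'D_K=a'\},
\]
with minimizer $w=W_TV_Ta$. The function $w'\Phi$ is admissible in \eqref{eq:V}, which gives both inequalities.

Now let $\phi$ be admissible in \eqref{eq:V}, and take $w_N$ from Lemma \ref{lem:app}(c). Adding a vanishing vector supported on the first $2K_0$ coordinates, we may assume $w_N'D=a'$. Then $\limsup_Ta'V_Ta\le w_N'\Sigma w_N$ for each $N$, and $w_N'\Sigma w_N\to\lrv(\phi)$. Taking the infimum over $\phi$ gives $a'V_Ta\to a'Va$ for every $a$.
\end{proof}

For a polynomial $p$ on $\R^{1+n}$, write $p_t=p(t/T,x_t/\sqrt T)$ for $t\ge0$ and $p_t=p_0$ for $t<0$. Since $\max_{t\le T}\|x_t\|=O_p(\sqrt T)$, statements in probability can be proved after replacing $p$ by a bounded Lipschitz function that agrees with it on a large compact set. We call this \emph{localization}. After localization, \eqref{eq:sum} gives
\begin{equation}\label{eq:incr}
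\|p_t-p_s\|_2\le C\sqrt{|t-s|/T},\qquad s,t\le T.
\end{equation}
Put $\mu=\E\Phi_t$ and $M_t=\sum_{k=0}^{q-1}\cP_t\Phi_{t+k}$.

\begin{lemma}[Lagged Weights]\label{lem:lag}
Let $p$ be a polynomial.
\begin{enumerate}[(a)]
\item If $Y$ is causal with mean zero and $\sum_jj\delta_j(Y)<\infty$, then $T^{-1/2}\sum_{t=1}^Tp_tY_t=O_p(1)$.
\item $T^{-1/2}\sum_{t=1}^Tp_{t-q}(\Phi_t-\mu)=T^{-1/2}\sum_{t=1}^Tp_{t-1}M_t+O_p(\varrho_T^{1/2})$, and the leading term is $O_p(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Localize $p$. For $k\ge l\ge0$, write $p_{t-l}=p_{t-k-1}+(p_{t-l}-p_{t-k-1})$. Use martingale orthogonality for the first part, and Cauchy--Schwarz with \eqref{eq:incr} for the second. This gives
\begin{equation}\label{eq:far}
\E\Big\|T^{-1/2}\sum_{t=1}^Tp_{t-l}\cP_{t-k}Y_t\Big\|\le C\sqrt{k+1}\,\delta_k(Y).
\end{equation}
Summing over $k$ with $l=0$ proves (a).

For (b), take $l=q$ in \eqref{eq:far}. The projections with $k\ge q$ contribute $O_p(q^{-1/2})$. For $k<q$, the terms $(p_{t-q}-p_{t-k-1})\cP_{t-k}\Phi_t$ are martingale differences. Since $\Phi$ is bounded, \eqref{eq:incr} shows that their sum has $\|\cdot\|_2$-norm at most $C\sqrt q$. Moreover,
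\[
\sum_{t=1}^Tp_{t-k-1}\cP_{t-k}\Phi_t=\sum_{t=1-k}^{T-k}p_{t-1}\cP_t\Phi_{t+k},
\]
and changing the range on the right to $1,\dots,T$ costs at most $C\sqrt q$ in the same norm. Summing over $k<q$ and dividing by $\sqrt T$ gives an error $O_p(q^{3/2}T^{-1/2})$. The leading term is a normalized martingale with $\|M_t\|_2\le\Theta(\Phi)$.
\end{proof}

By Lemma \ref{lem:lag}(a) and $Q\succ0$, the OLS errors $\wt h_0=\sqrt T(\wt c-c)$ and $\wt h=G_T^{-1}(\wt\theta-\theta)$ are $O_p(1)$. Thus $\wh u_t=u_t-\wt a_t$, where $\wt a_t=T^{-1/2}(\wt h_0+J_t'\wt h)$ and $\max_t\|\wt a_t\|=O_p(T^{-1/2})$.

\begin{lemma}[Residuals]\label{lem:res}
We have $\sum_{t=1}^T(\|\wh\Phi_t-\Phi_t\|+\|\partial\wh\Phi_t-\partial\Phi_t\|)=O_p(\sqrt T)$. For every polynomial $p$, with $\bar p=T^{-1}\sum_tp_t$,
\begin{equation}\label{eq:exp}
\frac1{\sqrt T}\sum_{t=1}^Tp_{t-q}(\wh\Phi_t-\bar\Phi)=\frac1{\sqrt T}\sum_{t=1}^T(p_{t-1}-\bar p)M_t-\frac1T\sum_{t=1}^T(p_t-\bar p)DJ_t'\wt h+O_p(\varrho_T^{1/2}).
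\end{equation}
\end{lemma}
\begin{proof}
The distance between $\wh\Phi_t$ and $\Phi(\xi_t-\iota\wt a_t,\xi_{t-1}-\iota\wt a_t,\dots)$ is at most
\[
\sum_{j<t}\kappa_j\|\wt a_{t-j}-\wt a_t\|+\sum_{j\ge t}\kappa_j\big(\|\xi_{t-j}\|+\|\wt a_t\|\big).
\]
The same bound holds for $\partial\Phi$. Its sum over $t$ is $O_p(1)$, by \eqref{eq:incr} and $\sum_jj\kappa_j<\infty$. This implies the first claim. Together with a second order Taylor expansion in $\wt a_t$, it also gives
\[
\sum_{t=1}^T\|\wh\Phi_t-\Phi_t+\partial\Phi_t\,\wt a_t\|=O_p(1).
\]

In $T^{-1/2}\sum_tp_{t-q}\partial\Phi_t\wt a_t$, replacing $p_{t-q}$ by $p_t$ costs $O_p(\sqrt{q/T})$. Replacing $\partial\Phi_t$ by $D$ then costs $O_p(T^{-1/2})$. This follows from Lemma \ref{lem:lag}(a), because $\sqrt Tp_t\wt a_t$ is a combination of fixed polynomials with $O_p(1)$ coefficients. With Lemma \ref{lem:lag}(b) we obtain
\[
\frac1{\sqrt T}\sum_tp_{t-q}(\wh\Phi_t-\mu)=\frac1{\sqrt T}\sum_tp_{t-1}M_t-\frac1{\sqrt T}\sum_tp_tD\wt a_t+O_p(\varrho_T^{1/2}).
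\]
Multiply the case $p\equiv1$ by $T^{-1}\sum_tp_{t-q}=\bar p+O_p(\sqrt{q/T})$ and subtract it. The terms $\mu$ and $\wt h_0$ cancel, and \eqref{eq:exp} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:feas}}]
The rate for $\wh D$ follows from Lemma \ref{lem:res} and \eqref{eq:sum}.

Let $Y$ be bounded and causal, with mean zero and $\sum_jj\delta_j(Y)<\infty$. Its autocovariance at lag $l\ge0$ has norm at most $\sum_k\delta_k(Y)\delta_{k+l}(Y)$, so the bias of $\sB(Y)$ is $O(1/q)$. By \eqref{eq:sum} and \eqref{eq:prod}, each of the $2q-1$ sample autocovariances deviates from its mean by at most $CT^{-1/2}$ in $\|\cdot\|_2$. The total error is therefore $O_p(1/q+q/\sqrt T)$. This is $O_p(\varrho_T)$, because $q/\sqrt T=(q^{-1}\cdot q^3/T)^{1/2}\le\varrho_T$. For bounded sequences, $\|\sB(Y)-\sB(Z)\|\le CqT^{-1}\sum_t\|Y_t-Z_t\|$. Taking $Y=\Phi-\mu$ and $Z=\wh\Phi-\bar\Phi$, Lemma \ref{lem:res} and \eqref{eq:sum} give the rate for $\wh\Sigma$.

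For $\wh\Omega$, let $I_s=\{s+1,\dots,s+q\}\cap\{1,\dots,T\}$ and note that
\[
\sB(Y)=\frac1{Tq}\sum_{s\in\mathbb Z}\Big(\sum_{t\in I_s}Y_t\Big)\Big(\sum_{t\in I_s}Y_t\Big)'.
\]
Hence $\sB(Y)\succeq0$, and $|Y|_\sB=(\tr\sB(Y))^{1/2}$ is a seminorm satisfying
\[
\|\sB(Y)-\sB(Z)\|\le|Y-Z|_\sB(|Y|_\sB+|Z|_\sB),\qquad|Y|_\sB^2\le\frac qT\sum_t\|Y_t\|^2.
\]
In particular $|\wh\xi-\xi|_\sB=o_p(1)$. Let $Y^N$ be $\xi$ with its coordinates clipped at $\pm N$ and then centred. By \eqref{eq:sum} and Lemma \ref{lem:app}(a), $\E|\xi-Y^N|_\sB^2\le\Theta(\xi-Y^N)^2\to0$ as $N\to\infty$. Also $\sB(Y^N)$ is consistent for the long-run covariance matrix of $Y^N$, which tends to $\Omega$. So $\wh\Omega\to_p\Omega$.

Finally, $(\wh\Sigma_K+\lambda I)^{-1}$ and $(\Sigma_K+\lambda I)^{-1}$ have operator norm at most $1/\lambda$. Their difference has norm at most $\|\wh\Sigma-\Sigma\|/\lambda^2$, which gives the last claim.
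\end{proof}

Put $U_T=W_TV_T^{1/2}$, $\Gamma_T=U_T'\Sigma U_T$ and $M_t^*=U_T'M_t$. Since $U_T'(\Sigma+\lambda I)U_T=I_n$, we have $\Gamma_T\preceq I_n$ and $\|U_T\|\le C\lambda^{-1/2}$.

\begin{lemma}[Asymptotic Exogeneity]\label{lem:fclt}
Every subsequence has a further subsequence along which $\Gamma_T\to\Gamma\preceq I_n$ and
\[
T^{-1/2}\sum_{t\le rT}[\xi_t',M_t^{*\prime}]'\Rightarrow[B_u(r)',B_v(r)',B_*(r)']'.
\]
The limit is a Brownian motion, $B_*$ has covariance matrix $\Gamma$, and $(B_{u.v},B_*)$ is independent of $B_v$. Jointly with this convergence,
\[
S_T:=T^{-1/2}\sum_{t=1}^T(\pi_{t-1}-\bar\pi_T)\otimes M_t^*\Rightarrow S:=\int\wt\pi\otimes dB_*.
\]
\end{lemma}
\begin{proof}
We have $\|M_t^*-U_T'm_t(\Phi)\|_2\le C/(q\sqrt\lambda)\to0$. The covariance matrix of $[m_t(\xi)',M_t^{*\prime}]'$ is therefore bounded, and we choose a subsequence along which it converges.

We first show that $\E[m_t(v_i)M_t^{*\prime}]\to0$. Given $\varepsilon>0$, Lemma \ref{lem:app}(c) provides a finitely supported $w$ with $\|w'm_t(\Phi)-m_t(v_i)\|_2\le\varepsilon$ and $\|w'D\|\le\varepsilon$. For large $T$, the definition of $W_T$ gives
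\[
w'\Sigma U_T=w'DV_T^{1/2}-\lambda w'U_T.
\]
The first term is at most $C\varepsilon$ in norm, and the second tends to zero. Hence $\limsup_T\|\E[m_t(v_i)M_t^{*\prime}]\|\le C\varepsilon$.

Next, Jensen's inequality gives $\delta_j(\cP_t\Phi_{t+k})\le2\delta_{j+k}(\Phi)$. Hence $\Theta(M)\le C$ uniformly in $q$, while $\|M\|_\infty\le Cq$. It follows that $\|M^*\|_\infty=o(\sqrt T)$ and, by \eqref{eq:prod}, $\Theta(M^*M^{*\prime})\le Cq/\lambda=o(\sqrt T)$. Likewise $\Theta(YM^{*\prime})=o(\sqrt T)$ for every fixed bounded causal $Y$ with $\Theta(Y)<\infty$. By \eqref{eq:sum},
\begin{equation}\label{eq:lln}
T^{-1}\sum_{t\le rT}\big(Y_tM_t^{*\prime}-\E Y_tM_t^{*\prime}\big)\to_p0
\end{equation}
for such $Y$ and for $Y=M^*$. Statement \eqref{eq:lln} extends to $Y=m(\xi)$. Indeed, $\Theta(m(\xi))<\infty$ by the same Jensen bound, so \eqref{eq:lln} holds for clipped versions of $m(\xi)$. The clipping error is controlled by Cauchy--Schwarz, since $\|M_t^*\|_2\le C$. The ergodic theorem handles $m_t(\xi)m_t(\xi)'$.

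Thus the martingale $T^{-1/2}\sum_{t\le rT}[m_t(\xi)',M_t^{*\prime}]'$ has a quadratic variation that converges in probability to a linear function of $r$, and its largest increment tends to zero in mean. These are the conditions of the martingale functional central limit theorem \citep[Theorem 7.1.4]{ek}. Independence follows from zero covariance. Finally, if adapted integrands and martingales with bounded variances converge jointly, then so do their stochastic integrals \citep[Theorem 2.2]{kp}. This gives $S_T\Rightarrow S$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
\textbf{(a)} Let $\wh h=G_T^{-1}(\wh\theta-\theta)$. By \eqref{eq:est},
\[
\wh h=\wt h+\wh\Psi\,T^{-1/2}\sum_tJ_{t-q}\wh W'(\wh\Phi_t-\bar\Phi).
\]
Apply \eqref{eq:exp} to each entry of $J_t$. Since $\|\wh W\|\le C/\lambda$, the remainder contributes $O_p(\varrho_T^{1/2}/\lambda)=o_p(1)$. By Theorem \ref{th:feas} we may also replace $\wh W'D$ by $\wh\Lambda$ in the second term of \eqref{eq:exp}, and $\wh W$ by $W_T$ in the first. The term $\wt h$ then cancels, and
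\begin{equation}\label{eq:lin}
\wh h=\wh\Psi\big[F'(I\otimes\Lambda_T^{1/2})S_T+o_p(1)\big],\qquad\wh\Psi^{-1}=F'(Q_T\otimes\Lambda_T)F+o_p(1).
\end{equation}
In addition,
\begin{equation}\label{eq:int}
\sqrt T(\wh c-c)=T^{-1/2}\sum_tu_t^+-\bar J_T'\wh h+o_p(1).
\end{equation}

Take a subsequence as in Lemma \ref{lem:fclt}. By Skorokhod's representation we may assume that $S_T$, $Q_T$, $\bar J_T$, $T^{-1/2}\sum_tu_t^+$, $\wh\Omega$ and the three remainders converge almost surely. Given $(Q,\bar J)$, the limits $S$ and $B_{u.v}(1)$ are jointly Gaussian with mean zero and covariance matrices $Q\otimes\Gamma$ and $\Omega_{u.v}$. They are conditionally independent because $\int\wt\pi=0$.

The matrix $\Lambda_T$ may diverge, so we normalize by $\Psi_T=\Psi(V_T)$. By Theorem \ref{th:inf}, for each $\varepsilon>0$ we eventually have $V\preceq V_T\preceq V+\varepsilon I_n$. Hence $\Psi_T\to\Psi(V)$, and $\Psi_T$ is bounded. Eventually also $(1-\varepsilon)Q\preceq Q_T\preceq(1+\varepsilon)Q$, so \eqref{eq:lin} gives $\Psi_T^{1/2}\wh\Psi^{-1}\Psi_T^{1/2}\to I$. The matrix $N_T=\Psi_T^{1/2}F'(I\otimes\Lambda_T^{1/2})$ satisfies $N_T(Q\otimes I_n)N_T'=I$ and is therefore bounded. We conclude that
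\begin{equation}\label{eq:norm}
\Psi_T^{-1/2}\wh h=N_TS+o(1),\qquad\Psi_T^{-1/2}\wh\Psi\Psi_T^{-1/2}\to I.
\end{equation}

Given $(Q,\bar J)$, the vector $\Psi_T^{1/2}N_TS$ is centred Gaussian with covariance matrix $\Xi_T+o(1)$, where
\[
\Xi_T=\Psi_T\Big(\int\wt J\,W_T'\Sigma W_T\,\wt J'\Big)\Psi_T.
\]
Theorem \ref{th:inf} gives $\Lambda_TV\Lambda_T\preceq W_T'\Sigma W_T\preceq\Lambda_T$. The upper bound yields $\Xi_T\preceq\Psi_T$. The Gauss--Markov inequality states that $\Psi_T(\int\wt J\Lambda_TA\Lambda_T\wt J')\Psi_T\succeq\Psi(A)$ for $A\succ0$. Taking $A=V+\varepsilon I_n$ and letting $\varepsilon\downarrow0$ for fixed $T$ yields $\Xi_T\succeq\Psi(V)$. Thus $\Xi_T\to\Psi(V)$. Together with \eqref{eq:int}, this proves the claim along the subsequence. The limit law does not depend on the subsequence, so (a) follows.

\textbf{(b)} The first inequality holds because $\Psi$ is increasing. If $V\ne\Omega_{u.v}$, put $A=(V+\Omega_{u.v})/2$. Then $A^{-1}-\Omega_{u.v}^{-1}$ is positive semidefinite and nonzero, so one of its diagonal entries is positive. The corresponding diagonal block of $\Psi(A)^{-1}-\Psi(\Omega_{u.v})^{-1}$ is nonzero. Since $\Psi(V)\preceq\Psi(A)\preceq\Psi(\Omega_{u.v})$, we get $\Psi(V)\ne\Psi(\Omega_{u.v})$.

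For the second inequality, put $\Delta(r)=(\int J_+\Omega_{uu}^{-1}J_+')^{-1}J_+(r)\Omega_{uu}^{-1}-\Upsilon(\Omega_{u.v})J_+(r)\Omega_{u.v}^{-1}$. Multiplying out gives $\Upsilon_{GLS}-\Upsilon(\Omega_{u.v})=\int\Delta\Omega_{u.v}\Delta'$. We have $\Delta\equiv0$ if and only if $J_+(r)\Omega_{uu}^{-1}\Omega_{u.v}=A_*J_+(r)$ for some matrix $A_*$ free of $r$. A diagonal $A_*$ works if $\Omega_{uu}^{-1}\Omega_{u.v}$ is diagonal. Conversely, column $j$ of the left side contains $(\Omega_{uu}^{-1}\Omega_{u.v})_{ij}B_{v_i}(r)$, whereas column $j$ of the right side involves only the regressors of equation $j$. Linear independence forces this coefficient to vanish for $i\ne j$.

\textbf{(c)} Here $e_t=m_t(u^+)$, $\nu_t=m_t(v)$ and $\zeta_t=\cA(1)[(e_t+\Omega_{uv}\Omega_{vv}^{-1}\nu_t)',\nu_t']'$. The equality $V=\Omega_{u.v}$ means that every $a'u_t^+$ attains the infimum in \eqref{eq:V}. This holds if and only if $e_t$ is orthogonal to $m_t(\phi)$ whenever $\E\partial\phi=0$. Equivalently,
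\begin{equation}\label{eq:stein}
\E[m_t(\phi)e_t']=(\E\partial\phi)\,\Omega_{u.v}\qquad\text{for all }\phi\in\cD.
\end{equation}
Suppose $e_t$ is Gaussian and independent of $\nu_t$. Gaussian integration by parts in $e_0$ gives
\[
\E[m_0(\phi)e_0']=\sum_{k\ge0}\E[\phi(\hx_k)e_0']=\sum_{k\ge0}\sum_{j\le k}\E\Big[\frac{\partial\phi}{\partial z_j'}\Big]C_{k-j}\cA(1)\iota\,\Omega_{u.v}.
\]
This is \eqref{eq:stein}, because $\sum_kC_k=\cA(1)^{-1}$.

Conversely, assume \eqref{eq:stein}. Let $g(\zeta_t)$ be the sine or cosine of $a'e_t+b'\nu_t$, and put $\phi^N=g(\xi_t-\sum_{j\le N}A_j\xi_{t-j})$. By Lemma \ref{lem:app}(a), $m_t(\phi^N)\to g(\zeta_t)-\E g(\zeta_t)$. Also $\E\partial\phi^N\to\E[\nabla g(\zeta_t)']\cA(1)\iota=\E[\partial g/\partial e']$. So the characteristic function $\varphi(a,b)$ of $(e_t,\nu_t)$ solves $\nabla_a\varphi=-\Omega_{u.v}a\,\varphi$. Hence $\varphi(a,b)=\exp(-a'\Omega_{u.v}a/2)\varphi(0,b)$.
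\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:wald}}]
We continue with the subsequence and the representation used above. Put $C_T=\mathsf L\diag[\Omega_{u.v}^{1/2},\Psi_T^{1/2}]$. Since $(\bar J_T-\bar J)'\Psi_T^{1/2}\to0$, equations \eqref{eq:int} and \eqref{eq:norm} give
\[
C_T^{-1}H_T^{-1}(\wh\beta-\beta)=z_T+o(1),\qquad C_T^{-1}\wh\Upsilon C_T^{-1\prime}\to I,\qquad z_T=\begin{bmatrix}\Omega_{u.v}^{-1/2}B_{u.v}(1)\\N_TS\end{bmatrix}.
\]
The sequence $z_T$ is almost surely bounded. Let $P_T$ be the orthogonal projection on the row space of $RH_TC_T$. It has rank $k$ and is a function of $(Q,\bar J)$. Orthonormalizing the rows of $RH_TC_T$ leaves $\mathcal W$ unchanged, so $\mathcal W=\|P_Tz_T\|^2+o(1)$.

Given $(Q,\bar J)$, the vector $z_T$ is centred Gaussian with covariance matrix $\diag[I_n,N_T(Q\otimes\Gamma)N_T']\preceq I$. Hence $\|P_Tz_T\|^2$ is stochastically dominated by $\chi_k^2$. If $V\succ0$, Theorem \ref{th:inf} gives $\Gamma=I_n$, and the distribution is exactly $\chi_k^2$.
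\end{proof}

For the lower bounds we add the presample $\hx_0$ to the data, which can only help the statistician. Its law does not depend on $\beta$. Put $J_{+,t}=[I_n,J_t']'$. Assumption \ref{as:dens} implies $\E_{t-1}\psi_t=0$ and $\E_{t-1}\|\psi_t\|^2\le C$.

\begin{lemma}[Likelihood Expansion]\label{lem:lamn}
Let Assumption \ref{as:dens} hold. For every $h$, the log likelihood ratio of $\beta_h$ to $\beta$ equals, under $\beta$,
\[
h'\frac1{\sqrt T}\sum_{t=1}^TJ_{+,t-1}\psi_t-\frac12h'\Big(\frac1T\sum_{t=1}^TJ_{+,t}\,\cI J_{+,t}'\Big)h+o_p(1).
\]
\end{lemma}
\begin{proof}
Compute $\xi_t$ from the data using $\beta$, and write $J_{+,t}'h=p(t/T,x_t/\sqrt T)$. The likelihood ratio involves $p$ only at the observed points, so we may localize $p$. Put
\[
a_t(v)=T^{-1/2}p\big(t/T,(x_{t-1}+v)/\sqrt T\big),\qquad a_t=a_t(v_t),\qquad a_t^0=a_t(0),
\]
and $a_t=0$ for $t\le0$. Under $\beta$, the conditional density of $\xi_t$ has square root $g_t=f^{1/2}(\cdot\,|\,\hx_{t-1})$. Under $\beta_h$, it has square root
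\[
g_t^h(u,v)=f^{1/2}\big((u-a_t(v),v)\,\big|\,\xi_{t-1}-\iota a_{t-1},\xi_{t-2}-\iota a_{t-2},\dots\big).
\]
We claim that
\begin{equation}\label{eq:dqm}
\sum_{t=1}^T\big\|g_t^h-g_t-\tfrac12a_t^{0\prime}\psi(\cdot,\hx_{t-1})g_t\big\|_{L^2}^2=o_p(1).
\end{equation}

Let $\mathcal U_tg(u,v)=g(u-a_t(v)+a_t^0,v)$. This is an isometry of $L^2$, and its displacement is at most $CT^{-1/2}\min(1,\|v\|/\sqrt T)$. By Assumption \ref{as:dens}(a),
\[
\big\|g_t^h-\mathcal U_tf_{a_t^0}^{1/2}(\cdot\,|\,\hx_{t-1})\big\|_{L^2}\le\sum_{j\ge1}\tau_j\|a_{t-j}-a_t^0\|.
\]
Since $\E\sum_t\|a_{t-j}-a_t^0\|^2\le C\min(1,j/T)$, the squares of these bounds sum to $o_p(1)$. Next, suppressing the history, $\sqrt T\|\mathcal U_tf_{a_t^0}^{1/2}-g_t-\frac12a_t^{0\prime}\psi g_t\|_{L^2}$ is at most
\[
\sqrt T\big\|f_{a_t^0}^{1/2}-g_t-\tfrac12a_t^{0\prime}\psi g_t\big\|_{L^2}+\sqrt T\|\mathcal U_tg_t-g_t\|_{L^2}+C\|\mathcal U_t(\psi g_t)-\psi g_t\|_{L^2}.
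\]
Each of the three terms is bounded by a constant. For a fixed history, each tends to zero uniformly over $\|a_t^0\|\le CT^{-1/2}$ and over all displacements obeying the bound above. For the first term this is Assumption \ref{as:dens}(b). For the second, Assumption \ref{as:dens}(a) shows that $g_t$ has a weak gradient in $u$ with $\|\nabla_ug_t\|_{L^2}\le C$, and the term is at most $C\|\min(1,\|v\|/\sqrt T)\nabla_ug_t\|_{L^2}$. For the third, use continuity of translations in $u$ for fixed $v$, and dominated convergence in $v$. The sum of the three terms is thus at most $\varepsilon_T(\hx_{t-1})$, where the functions $\varepsilon_T$ are uniformly bounded and tend to zero pointwise. By stationarity, $\E\,T^{-1}\sum_t\varepsilon_T(\hx_{t-1})^2\to0$. This proves \eqref{eq:dqm}.

The remaining steps follow Le Cam's usual argument. Put $R_t=g_t^h(\xi_t)/g_t(\xi_t)-1$ and $Z_t=\frac12a_t^{0\prime}\psi_t$. By \eqref{eq:dqm}, $\sum_t\E_{t-1}(R_t-Z_t)^2=o_p(1)$. Also $\E_{t-1}R_t=-\frac12\|g_t^h-g_t\|_{L^2}^2$. Therefore
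\[
\sum_tR_t=\sum_tZ_t-\frac12\sum_t\E_{t-1}Z_t^2+o_p(1),\qquad\sum_tR_t^2=\sum_tZ_t^2+o_p(1),
\]
and $\max_t|R_t|=o_p(1)$. The log likelihood ratio is
\[
2\sum_t\log(1+R_t)=2\sum_tZ_t-\sum_t\E_{t-1}Z_t^2-\sum_tZ_t^2+o_p(1).
\]
The weights $\sqrt Ta_t^0$ converge weakly to a continuous process. Approximating them by step functions and using the ergodic theorem, both quadratic sums equal $(4T)^{-1}\sum_tp_t'\cI p_t+o_p(1)$. Finally, $\sqrt Ta_t^0=p_{t-1}+O(1/T)$.
\end{proof}

We use the following minimax theorem for locally asymptotically mixed normal experiments \citep[Section 6.6]{ly}. Suppose the log likelihood ratios equal $h'\Delta_T-\frac12h'\mathcal K_Th+o_p(1)$ for each $h$. Suppose also that $(\Delta_T,\mathcal K_T)\Rightarrow(\mathcal K^{1/2}\cN,\mathcal K)$, with $\mathcal K\succ0$ independent of $\cN$. Then all estimators $\check h_T$ satisfy
\begin{equation}\label{eq:lam}
\lim_{c_0\to\infty}\liminf_T\sup_{\|h\|\le c_0}\E_h\,\ell(\check h_T-h)\ge\E\,\ell(\mathcal K^{-1/2}\cN).
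\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{th:eff}}]
\textbf{(a)} Take $h=[a',0']'$ in Lemma \ref{lem:lamn}, and let $\phi\in\cD$. Under $\beta$, the log likelihood ratio and $T^{-1/2}\sum_t(\phi(\hx_t)-\E\phi)$ are jointly asymptotically normal with covariance $\E[m_t(\phi)\psi_t']a$. By Le Cam's third lemma, this covariance is the asymptotic mean of the statistic under $\beta_h$. On the other hand, passing to $\beta_h$ adds $a/\sqrt T$ to each $u_t$ with $t\ge1$. The mean value theorem and the ergodic theorem show that the asymptotic mean is $(\E\partial\phi)a$. Hence
\begin{equation}\label{eq:info}
\E[m_t(\phi)\psi_t']=\E\partial\phi,\qquad\phi\in\cD.
\end{equation}
In particular, $\E[m_t(u)\psi_t']=I_n$ and $\E[m_t(v)\psi_t']=0$. The first identity gives $\cI\succ0$. Projecting $m_t(\phi)$ on $\psi_t$ gives $V\succeq\cI^{-1}$.

For the reverse inequality, fix $a$ and $\varepsilon\in(0,1)$. Choose a bounded Lipschitz function $g$ of finitely many arguments with $\|g(\hx_t)-a'\cI^{-1}\psi_t\|_2\le\varepsilon$. Put $\bar g(\hz)=\int_{\R^{2n}}g(z,\hz)f(z\,|\,\hz)\,dz$. The $L^1$ distance between two densities is at most twice the $L^2$ distance between their square roots, so Assumption \ref{as:dens}(a) gives $\bar g\in\mathcal L$. The process $g(\hx_t)-\bar g(\hx_{t-1})=\cP_tg(\hx_t)$ is a martingale difference and hence equals its own $m_t$. It lies within $\varepsilon$ of $a'\cI^{-1}\psi_t$, because $\cP_t$ is a contraction that fixes $\psi_t$.

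Lemma \ref{lem:app}(b) now yields $\phi\in\cD$ with $\|m_t(\phi)-a'\cI^{-1}\psi_t\|_2\le2\varepsilon$. Then $\lrv(\phi)=a'\cI^{-1}a+O(\varepsilon)$, and \eqref{eq:info} gives $\E\partial\phi=a'+O(\varepsilon)$. Letting $\varepsilon\downarrow0$ proves $a'Va\le a'\cI^{-1}a$.

\textbf{(b)} The normalized partial sums of $[m_t(\xi)',\psi_t']'$ converge to a Brownian motion. Its last component $B_\psi$ is independent of $B_v$, since $\E[m_t(v)\psi_t']=0$. As in Lemma \ref{lem:fclt}, the score in Lemma \ref{lem:lamn} converges jointly to $\int J_+dB_\psi$. So \eqref{eq:lam} applies with $\mathcal K=\int J_+\cI J_+'$. The slope block of $\mathcal K^{-1}$ is $\Psi(V)$, which gives the bound. The error $\wh\beta-\beta$ is a function of $\xi_1,\dots,\xi_T$ alone. The risk of $\wh\theta$ is therefore free of $h$, and Theorem \ref{th:main}(a) gives equality.

\textbf{(c)} Fix $b\in\mathcal B$ and put $f_\gamma=(1+T^{-1/2}\gamma'b)f_\zeta$. We first show that the presample may be generated from $f_\zeta$ instead of $f_\gamma$. Couple the two versions of each $\zeta_s$, $s\le0$, maximally. Their mean squared difference is at most $2\int_{\R^{2n}}\|z\|^2|f_\gamma-f_\zeta|\,dz=O(T^{-1/2})$. Given the presample, $(\xi_1,\dots,\xi_T)$ is a fixed function of the independent vectors $\zeta_t+r_t$, where $r_t=\sum_{j\ge t}A_j\xi_{t-j}$. The two versions $r_t$ and $r_t^*$ satisfy
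\[
\E\sum_t\|r_t-r_t^*\|\le CT^{-1/4}\sum_jj\|A_j\|.
\]
The integrals of $\|\nabla f_\gamma\|$ are bounded, so translating $f_\gamma$ by a vector $r$ changes it by at most $C\|r\|$ in total variation. The law of the observations thus changes by $O(T^{-1/4})$, uniformly over bounded $(h,\gamma)$. From now on the presample has the fixed law generated by $f_\zeta$.

We have $f_\gamma^{1/2}=f_\zeta^{1/2}+\frac12T^{-1/2}\gamma'bf_\zeta^{1/2}+O(1/T)$ in $L^2$. After localization, the conditional root density at $(h,\gamma)$ is $f_\gamma^{1/2}$ composed with the measure preserving map
\[
z=(u,v)\mapsto z-\iota a_t(v)-\sum_{j\ge1}A_j(\xi_{t-j}-\iota a_{t-j}).
\]
This map is uniformly within $CT^{-1/2}$ of its version at $h=0$. Approximating $bf_\zeta^{1/2}$ by continuous functions of compact support shows that its compositions with the two maps differ by $o(1)$ in $L^2$, uniformly in $t$. Hence \eqref{eq:dqm} and the rest of that proof hold with $Z_t=\frac12(a_t^{0\prime}\psi_t+T^{-1/2}\gamma'b(\zeta_t))$.

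The Brownian motion $B_b$ generated by $b(\zeta_t)$ is independent of $(B_u,B_v)$, because $\E b(\zeta_t)\zeta_t'=0$. The experiment for $(h,\gamma)$ is therefore asymptotically mixed normal with
\[
\mathcal K=\begin{bmatrix}\int J_+\cI J_+'&\bar J_+\Pi_b\\\Pi_b'\bar J_+'&I\end{bmatrix},\qquad\Pi_b=\E[\psi_tb(\zeta_t)'].
\]
By \eqref{eq:info}, $\psi_t^\perp=\psi_t-\Omega_{u.v}^{-1}e_t$ is orthogonal to $1$, $e_t$ and $\nu_t$, and it has covariance matrix $\cI-\Omega_{u.v}^{-1}$. Its projection on $b(\zeta_t)$ has covariance matrix $\Pi_b\Pi_b'\preceq\cI-\Omega_{u.v}^{-1}$. By \eqref{eq:upsinv}, the Schur complement of the lower right block satisfies
\[
\int J_+\cI J_+'-\bar J_+\Pi_b\Pi_b'\bar J_+'\succeq\Upsilon(V)^{-1},
\]
so $\mathcal K\succ0$. A dense linear subspace has a dense intersection with every closed subspace of finite codimension. We can thus approximate the coordinates of $\psi_t^\perp$ by bounded functions with bounded continuous derivative that are orthogonal to $1$ and $\zeta_t$. Orthonormalizing these gives $b\in\mathcal B$ with $\Pi_b\Pi_b'$ arbitrarily close to $\cI-\Omega_{u.v}^{-1}$. The $h$-block of $\mathcal K^{-1}$ then tends to $\Upsilon(V)$. The bound follows from \eqref{eq:lam} and bounded convergence.

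It remains to prove attainment. Append the bounded martingale difference $b(\zeta_t)$ to the array in Lemma \ref{lem:fclt}; its cross variation with $M_t^*$ is covered by \eqref{eq:lln}. Since $V\succ0$, equations \eqref{eq:lin} and \eqref{eq:int} show that, along subsequences, $H_T^{-1}(\wh\beta-\beta)$ converges jointly with this array to a function of $(B_v,B_{u.v}(1),S)$. The vector $B_b(1)$ is independent of this triple. Indeed, it is independent of $B_v$, and given $B_v$ it is jointly Gaussian with $B_{u.v}(1)$ and $S$. It is uncorrelated with the first because $\E b(\zeta_t)\zeta_t'=0$, and with the second because $\int\wt\pi=0$.

For $\gamma_T\to\gamma$, the likelihood ratio $\prod_t(1+T^{-1/2}\gamma_T'b(\zeta_t))$ converges jointly to $\exp(\gamma'B_b(1)-\|\gamma\|^2/2)$. By Le Cam's third lemma and the independence just shown, the limit law of the estimator is unchanged under $\gamma_T$. Its risk is free of $h$, and it therefore converges to the bound uniformly over bounded $(h,\gamma)$.
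\end{proof}

\end{document}
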